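\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bmid}{\mathbf{m}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ez}{\mathbf{e}_z}
\newcommand{\Rp}{\mathcal{R}_p}
\newcommand{\Hxy}{\mathcal{H}_{xy}}

\title{A Short Verification for the Game of Protecting a Plane in 3-D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three pursuers protect a plane in 3-D from an evader of the same speed, under point capture. Garcia, Weintraub, Casbeer, and Pachter found the Value function of this game and verified it by differentiating in coordinates. This paper gives a proof that computes no gradient. It applies where the Barrier function is positive and the evader lies over the triangle of the pursuers. There, one linear identity and the triangle inequality yield the Hamilton-Jacobi-Isaacs equation and its saddle-point headings. The same identity shows that the function is the Value against arbitrary play, by means of state-feedback strategies chosen for the initial state. The pursuers' strategy is understood in Filippov's sense, and it can be replaced by a smooth one if the evader starts over the interior of the triangle. Examples show that the triangle condition is necessary, and that the saddle-point headings, if continuously recomputed, need not secure the Value against a deviating opponent.
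\end{abstract}

\section{Introduction}\label{sec:intro}
In a reach-avoid game an evader tries to reach a target guarded by pursuers. When the players have simple motion, the geometric method of Isaacs \cite{Isaacs} suggests a solution: everyone heads for the point of the evader's dominance region that is nearest to the target. The candidate is easy to write down, and most of the work lies in verifying it.

For a target plane and four players of equal speed, Yan, Shi, and Zhong \cite{YSZ} constructed the Barrier surface. Garcia, Weintraub, Casbeer, and Pachter then treated the Game of Degree. Their main result \cite[Theorem 2]{GWCP} gives the Value function and the optimal headings in closed form, and states that this function is $C^1$ and solves the Hamilton-Jacobi-Isaacs (HJI) equation. The proof differentiates a rational function of twelve variables. It works out one partial derivative, using polynomial identities left to the reader, and obtains the other eleven by analogy.

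More general verifications treat the candidate as the optimal value of a mathematical program, or otherwise analyze its dependence on the state \cite{YDSZB,FL,LB,HLXD}. They concern faster pursuers. Two recent papers allow equal speeds and are the closest to this one. Ivanov and Koshkin \cite[Lemmas 4.1 and 4.2]{IK} hold the aimpoint fixed for a short time and prove that the candidate cannot decrease, using the triangle inequality, tangent planes, and a separation theorem. Their time step is bounded in terms of the capture radii, which must be positive. Zhao and Ji \cite[Lemma 2]{ZJ} identify the Value, point capture included, when the pursuers observe the evader's current control. They derive a differential inequality on the boundary of the moving dominance region and deduce that the region does not expand.

We also hold the aimpoint fixed, as in \cite{IK}. The simplification comes from identity \eqref{eq:key} below, which expresses the height of any point above the Value through the distances from that point to the four players. With it, both saddle-point inequalities of the HJI equation reduce to the fact that a straight run is the fastest way to approach a point. No derivative is evaluated, and no sensitivity theorem, separation theorem, or differential inequality is needed. Together with the classical mirror strategy, the identity also bounds the payoff against arbitrary play, a step not carried out in \cite{GWCP}.

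Two points in the statement of \cite[Theorem 2]{GWCP} need care. First, the pursuers' winning region must include the convex hull condition, which appears only in \cite[Section IV]{GWCP}. Second, the closed-form headings are optimal in Isaacs' sense, which is the sense of the verification in \cite{GWCP}: they solve the min-max problem in the HJI equation and generate the optimal play. One might further claim that these laws, continuously recomputed, secure the Value against every deviation. We show that this claim is false for both sides, and we give strategies that do secure the Value and generate the same optimal play.

Section \ref{sec:game} states the game. Section \ref{sec:opt} contains the theorem and its complete proof. The next two sections are supplements on which that proof does not depend: Section \ref{sec:sing} gives a smooth strategy for the pursuers, and Section \ref{sec:ex} gives the counterexamples. Section \ref{sec:concl} concludes.

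\section{The Differential Game in 3-D}\label{sec:game}
The evader $E$ and the pursuers $P_1,P_2,P_3$ have positions $\bx_j=(x_j,y_j,z_j)$ and dynamics
\begin{equation}\label{eq:dyn}
\dot{\bx}_j=\bu_j,\qquad \|\bu_j\|=1 .
\end{equation}
Throughout, $j\in\{E,1,2,3\}$ and $i\in\{1,2,3\}$. The state is $\bx=(\bx_E,\bx_1,\bx_2,\bx_3)\in\mathbb{R}^{12}$, and $\bu_P=(\bu_1,\bu_2,\bu_3)$. The goal plane is $z=0$, and $\ez=(0,0,1)$.

The game ends at the first time $t_f$ at which $z_E=0$ or $\bx_E=\bx_i$ for some $i$. The evader minimizes and the pursuers maximize $J=z_E(t_f)$. Non-termination is the evader's worst outcome \cite[Definition 1]{GWCP}, so we assign it $J=+\infty$.

A state-feedback strategy specifies a heading as a function of the current state. Where it is discontinuous, trajectories are understood in the sense of Filippov \cite{Filippov}.

\begin{definition}\label{def:value}
The game has Value $v$ at the initial state $\bx_0$ if $E$ has a state-feedback strategy that ensures $J\le v$, and the pursuers have one that ensures $J\ge v$, against all motions of the opposing side with speed at most one. As in the min-max formula \cite[(8)]{GWCP}, the strategies are chosen for the given $\bx_0$.
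\end{definition}

Let $\Hxy$ be the projection of the closed triangle $P_1P_2P_3$ onto the goal plane. The Barrier function of \cite[(24)]{GWCP} is defined when $\Hxy$ is non-degenerate. In that case exactly one point $C$ of the goal plane is equidistant from the pursuers, say at distance $r$, and
\[
B(\bx)=\|\bx_E-C\|^2-r^2 .
\]
Among these states, the pursuers' winning region is
\begin{equation}\label{eq:Rp}
\Rp=\{\bx \mid z_E>0,\ (x_E,y_E)\in\Hxy,\ B(\bx)>0\}.
\end{equation}
Example 1 shows that $E$ wins whenever $(x_E,y_E)\notin\Hxy$.

\section{Optimal Strategies}\label{sec:opt}
Let $R_j=\|\bx_j\|$ and $\bw_i=\bx_E-\bx_i$. For a point $\bq$, with height $q_z$, define
\begin{equation}\label{eq:H}
\begin{aligned}
H_i(\bq;\bx)&=\tfrac12\big(\|\bq-\bx_i\|^2-\|\bq-\bx_E\|^2\big)\\
&=\bw_i\cdot\bq-\tfrac12(R_E^2-R_i^2).
\end{aligned}
\end{equation}
Thus $H_i=0$ is the plane that bisects $EP_i$ orthogonally. Also define
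\begin{gather*}
\bc_1=\bw_2\times\bw_3,\quad \bc_2=\bw_3\times\bw_1,\quad \bc_3=\bw_1\times\bw_2,\\
\bc_E=\bc_1+\bc_2+\bc_3,\qquad \Lambda=\det(\bw_1,\bw_2,\bw_3).
\end{gather*}
This is the notation of \cite{GWCP} in vector form. The components of $\bc_j$ are the polynomials $(\mu_j,\eta_j,\nu_j)$ listed there, and $\Lambda=\bw_2\cdot\bc_2=\bx_E\cdot(\bx_3\times\bx_1)-\bx_2\cdot\bc_2$ is \cite[(14)]{GWCP}. Hence \eqref{eq:I} below consists of formulas (17), (18), and (12) of that paper.

\begin{theorem}\label{th:main}
On $\Rp$ we have $\Lambda\ne0$. The point
\begin{equation}\label{eq:I}
I^*(\bx)=(x^*,y^*,z^*)=\frac{R_E^2\,\bc_E-\sum_i R_i^2\,\bc_i}{2\Lambda}
\end{equation}
is at the same distance $d>0$ from all four players. Set
\begin{equation}\label{eq:law}
V(\bx)=z^*(\bx),\qquad \bu_j^*(\bx)=\frac{I^*(\bx)-\bx_j}{d}.
\end{equation}
Then the following hold.

(a) On $\Rp$, the function $V$ is $C^1$ and $0<V<z_E$.

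(b) On $\Rp$, for all headings $\bu_E$ and $\bu_P$,
\begin{equation}\label{eq:saddle}
\nabla V\cdot(\bu_E^*,\bu_P)\ \le\ 0\ \le\ \nabla V\cdot(\bu_E,\bu_P^*).
\end{equation}
Hence $V$ solves the HJI equation
\[
\min_{\bu_E}\max_{\bu_P}\ \nabla V\cdot(\bu_E,\bu_P)=0,
\]
with saddle point $(\bu_E^*,\bu_P^*)$.

(c) From $\bx_0\in\Rp$, the feedback laws \eqref{eq:law} move all players straight to $I^*(\bx_0)$, where capture occurs with $J=V(\bx_0)$.

(d) For $\bx_0\in\Rp$, the Value in the sense of Definition \ref{def:value} is $V(\bx_0)$. It is secured by a pair of strategies that generates the play in (c).
\end{theorem}

\textit{Proof}. (a) The vertical line through $E$ meets the pursuers' triangle at a point $F=\sum_i\alpha_i\bx_i$, where $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. With $h=z_E-z_F$, this says that
\begin{equation}\label{eq:bary}
h\,\ez=\sum_i\alpha_i\bw_i .
\end{equation}
Balls are convex and $B>0$, so $\|F-C\|\le r<\|\bx_E-C\|$. The points $F$ and $E$ differ only in height, and $C$ has height zero. Therefore $|z_F|<z_E$ and $h>0$. The pursuers' plane is not vertical, so it does not contain $E$; that is, $\Lambda\neq0$. The rational function $V$ is therefore smooth near every point of $\Rp$.

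The product $\bw_i\cdot\bc_k$ equals $\Lambda$ for $k\in\{i,E\}$ and is zero otherwise. So \eqref{eq:H} and \eqref{eq:I} give $H_i(I^*;\bx)=0$. Thus $I^*$ is equidistant from the four distinct players, and $H_i(\bq;\bx)=\bw_i\cdot(\bq-I^*)$. The scalar product of \eqref{eq:bary} with $\bq-I^*$ is now
\begin{equation}\label{eq:key}
\boxed{\ h\,\big(q_z-V(\bx)\big)=\sum_i\alpha_i\,H_i(\bq;\bx)\ }
\end{equation}
for every $\bq\in\mathbb{R}^3$. The choice $\bq=C$ gives $V=B/(2h)>0$, and the choice $\bq=\bx_E$ gives $z_E>V$.

For the rest of the proof fix $\bx_0\in\Rp$, and let $I_0$, $V_0$, $d_0$ be the values of $I^*$, $V$, $d$ at $\bx_0$.

(b) Suppose first that $E$ is over the interior of $\Hxy$. Let all players hold constant headings for a time $t<d_0$ so short that $\bx(t)\in\Rp$. Each player is then at distance at least $d_0-t$ from $I_0$, with equality if its heading is $\bu_j^*(\bx_0)$. Apply \eqref{eq:key} at the new state $\bx(t)$ to the old aimpoint $\bq=I_0$, whose height is $V_0$.
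\begin{itemize}
\item If $E$ heads for $I_0$, then every $H_i(I_0;\bx(t))\ge0$, so $V(\bx(t))\le V_0$.
\item If the pursuers head for $I_0$, then every $H_i(I_0;\bx(t))\le0$, so $V(\bx(t))\ge V_0$.
\end{itemize}
Letting $t\downarrow0$ in $(V(\bx(t))-V_0)/t$ gives \eqref{eq:saddle}. By continuity, \eqref{eq:saddle} also holds when $E$ is over $\partial\Hxy$.

(c) If all players run straight to $I_0$, their tetrahedron shrinks about $I_0$ by the factor $1-t/d_0$. For $t<d_0$ we therefore have $\Lambda\ne0$ and $I^*(\bx(t))=I_0$. This motion obeys \eqref{eq:law}, and it is the only one that does, because these laws are smooth where $\Lambda\ne0$. It ends in capture at $I_0$ at time $d_0$.

(d) Let $E$ hold the constant heading $\bu_E^*(\bx_0)$. By (a) it descends at a constant positive rate, so the game terminates. The affine function $H_i(\,\cdot\,;\bx_0)$ is positive at $\bx_E(0)$ and zero at $I_0$. It is therefore positive at $\bx_E(t)$ for $t<d_0$, which means that $\|\bx_E(t)-\bx_i(0)\|>t$. So $E$ cannot be captured before it reaches $I_0$, and $J\le V_0$.

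For the other bound, let $M_i$ be the reflection in the fixed plane $H_i(\,\cdot\,;\bx_0)=0$. Let $P_i$ head for the mirror image of $E$:
\begin{equation}\label{eq:mirror}
\bu_i=\frac{M_i\bx_E-\bx_i}{\|M_i\bx_E-\bx_i\|}.
\end{equation}
Where the denominator vanishes, Filippov's rule allows any velocity of norm at most one, so $\bx_i(t)=M_i\bx_E(t)$ is a trajectory. It is the only one: the distance $\|M_i\bx_E-\bx_i\|$ starts at zero, and it cannot increase while positive because the image is no faster than $P_i$. Thus $E$ is captured as soon as it touches one of the three planes. Hence $H_i(\bx_E(t);\bx_0)\ge0$ throughout the play, and \eqref{eq:key} at $\bx_0$ gives $z_E(t)\ge V_0$. So $J\ge V_0$.

Finally, $M_i$ fixes $I_0$, so these two strategies together generate the play in (c). \hfill$\square$

\textit{Remark}. The calculation in \cite{GWCP} establishes the equality $\nabla V\cdot(\bu_E^*,\bu_P^*)=0$. This already follows from the proof of (c), at every state with $\Lambda\ne0$, because $I^*$ does not move during the straight play. The gradient, although not needed, can be read from \eqref{eq:key}. Differentiate with respect to the state and then set $\bq=I^*$. The derivatives of $h$ and $\alpha_i$ are multiplied by zero, which leaves
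\[
\frac{\partial V}{\partial\bx_E}=\frac{\bx_E-I^*}{h},\qquad
\frac{\partial V}{\partial\bx_i}=\frac{\alpha_i\,(I^*-\bx_i)}{h}.
\]

\section{The Singular Surface}\label{sec:sing}
In \cite[Section IV-A]{GWCP}, the states with $E$ over $\partial\Hxy$ form a singular surface on which the pursuers switch guidance. Law \eqref{eq:mirror}, a form of extremal aiming \cite{KS}, covers these states but is discontinuous. From the other states of $\Rp$, neither switching nor generalized trajectories are necessary. A feedback anchored to the initial dominance region was used earlier, for a faster pursuer, in \cite{DMSV}.

\begin{theorem}\label{th:smooth}
Let $\bx_0\in\Rp$, with $E$ over the interior of $\Hxy$. The pursuers have a state-feedback strategy, depending on $\bx_0$, that is smooth on an open set which the play can leave only by capture. Against every motion of $E$, it keeps $z_E>V(\bx_0)$ and keeps $E$ over the interior of $\Hxy$ at all times before capture.
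\end{theorem}

\textit{Proof}. Let $\bn_i=\bw_i/\|\bw_i\|$, with initial value $\bn_i^0$, and let $\bmid_i=\frac12(\bx_E+\bx_i)-I_0$. By \eqref{eq:bary}, the $\bn_i^0$ form a basis in which $\ez$ has positive coordinates. Choose $\varepsilon>0$ so that the same is true of the $\bn_i$ on the open set
\[
D=\{\bx\mid \bw_i\ne0,\ \|\bn_i-\bn_i^0\|<\varepsilon \text{ for all } i\}.
\]
On $D$, the evader is over the interior of $\Hxy$. Define
\[
W_i=\bn_i\cdot\bmid_i+\log\big(1-\|\bn_i-\bn_i^0\|^2/\varepsilon^2\big),
\]
regarded as a function of $(\bmid_i,\bw_i)$. Its gradient in $\bmid_i$ is $\bn_i$. Its gradient $\bg_i$ in $\bw_i$ is orthogonal to $\bn_i$, because positive scaling of $\bw_i$ does not change $W_i$. The vectors $\frac12\bn_i\pm\bg_i$ therefore have the same nonzero length. Let $\bu_i$ be the unit vector along $\frac12\bn_i-\bg_i$. This law is smooth on $D$, and for every $\bu_E$,
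\[
\dot W_i=\big(\tfrac12\bn_i+\bg_i\big)\cdot\bu_E+\big\|\tfrac12\bn_i-\bg_i\big\|\ge0 .
\]
Since $W_i=0$ initially, it follows that
\[
\bn_i\cdot\bmid_i\ \ge\ -\log\big(1-\|\bn_i-\bn_i^0\|^2/\varepsilon^2\big)\ \ge\ 0 .
\]
On bounded time intervals the left side is bounded, so $\|\bn_i-\bn_i^0\|$ stays away from $\varepsilon$. The state can thus leave $D$ only through $\bw_i\to0$, which is capture. Until then,
\[
\bn_i\cdot(\bx_E-I_0)=\bn_i\cdot\bmid_i+\tfrac12\|\bw_i\|>0 .
\]
As $\ez$ is a positive combination of the $\bn_i$, we obtain $z_E>V(\bx_0)$. \hfill$\square$

\section{Examples}\label{sec:ex}
\textit{Example 1. Evader outside the hull}. Suppose that $z_E>0$ and $(x_E,y_E)\notin\Hxy$. Some horizontal unit vector $\mathbf{v}$ satisfies $\mathbf{v}\cdot\bw_i>0$ for all $i$, and this persists when $\mathbf{v}$ is tilted slightly downward. Then $H_i(\bx_E+t\mathbf{v};\bx)>0$ for all $t\ge0$, so $E$ reaches the goal plane along this ray without being captured. Every sufficiently distant evader has $B>0$. The hull condition in \eqref{eq:Rp} therefore cannot be omitted.

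\textit{Example 2. Deviation by the evader}. Take $P_1=(0,1,1)$, $P_2=(0,-1,1)$, $P_3=(-1,0,1)$, and $E=(-\frac14,0,2)$. Here $C$ is the origin, $B=33/16$, and $\bx_0\in\Rp$. Let the pursuers apply $\bu_i^*(\bx(t))$ while $E$ holds the heading $(1,0,0)$ for $0\le t\le\frac12$.

When the pursuers are at $(0,\pm\rho,\zeta)$ and $(-\rho,0,\zeta)$, the point $I^*$ lies on the $z$-axis, so their law preserves this form. On the given interval $\rho\ge\frac12$ and $\zeta\le\frac32$. Hence $\Lambda\ne0$ and no capture occurs. At $t=\frac12$ we have $x_E=\frac14$, while every $x_i\le0$. The evader now wins by Example 1. This confirms the observation in \cite[Section IV-A]{GWCP} that the pursuers cannot rely on \eqref{eq:law} alone.

\textit{Example 3. Deviation by the pursuers}. The evader's law in \eqref{eq:law} can fail even in a play that stays in $\Rp$ until capture. Let
\[
\mathbf{T}=\big(\sin(t-\tfrac\pi4),\,0,\,-\cos(t-\tfrac\pi4)\big),\qquad \mathbf{N}=\dot{\mathbf{T}},
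\]
so that $\dot{\mathbf{N}}=-\mathbf{T}$. Let $\dot\bx_E=\mathbf{T}$ with $z_E(0)=2$, and set
\begin{align*}
\bx_1&=\bx_E+(1-\cos\theta)\,\mathbf{T}+\sin\theta\,\mathbf{N},\\
\bx_{2,3}&=\bx_E+\tfrac35\mathbf{T}+\tfrac15\mathbf{N}\pm\tfrac{2}{\sqrt5}(0,1,0),\\
\dot\theta&=1-\sin\theta-\cos\theta-\sqrt{\sin2\theta},\qquad\theta(0)=\tfrac1{100}.
\end{align*}
The pursuers have unit speed, because $\dot\bx_{2,3}=\frac45\mathbf{T}+\frac35\mathbf{N}$ and
\[
\|\dot\bx_1\|^2=1-\sin2\theta+(\dot\theta-1+\sin\theta+\cos\theta)^2=1 .
\]
Since $\dot\theta\le-\sqrt\theta$, the angle $\theta$ reaches zero at a time $t_f\le\frac15$, and $P_1$ then captures $E$.

For $t<t_f$ the vectors $\bx_i-\bx_E$ are linearly independent. Measured from $\mathbf{T}$ toward $\mathbf{N}$, the vectors $\frac12(\bx_2+\bx_3)-\bx_E$, $-\ez$, and $\bx_1-\bx_E$ have the angles
\[
\arctan\tfrac13\ <\ \tfrac\pi4-t\ <\ \tfrac\pi2-\tfrac\theta2 .
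\]
So \eqref{eq:bary} holds with $h>0$ and all $\alpha_i>0$, and \eqref{eq:key} follows as before. All four players are at distance one from $\bx_E+\mathbf{T}$, so this point is $I^*$. Its height is positive, whence $B=2hV>0$ and $\bx(t)\in\Rp$. The evader's heading $\mathbf{T}$ is exactly $\bu_E^*(\bx(t))$, and yet
\[
J\ \ge\ \tfrac95\ >\ 2-\tfrac1{\sqrt2}=V(\bx_0).
\]
There is no conflict with \eqref{eq:saddle}. The function $V$ decreases along this play, but $z_E-V$ does not tend to zero at capture. The constant heading in the proof of Theorem \ref{th:main}(d) avoids the loss.

\section{Conclusions}\label{sec:concl}
On the region $\Rp$, the Value of the game of protecting a plane is the height of the circumcenter of the four players. Identity \eqref{eq:key} supplies the whole verification. Evaluated at $C$, it relates the Value to the Barrier function. Evaluated at a fixed aimpoint, it gives the HJI equation and its saddle point. Evaluated at the evader's position, it gives the pursuers' guarantee. The closed-form headings generate the optimal play, and strategies chosen for the initial state secure its payoff against every deviation.

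\begin{thebibliography}{99}
\bibitem{Isaacs} R. Isaacs, \emph{Differential Games}. New York: Wiley, 1965.
\bibitem{YSZ} R. Yan, Z. Shi, and Y. Zhong, ``Construction of the barrier for reach-avoid differential games in three-dimensional space with four equal-speed players,'' in \emph{IEEE Conference on Decision and Control}, 2019.
\bibitem{GWCP} E. Garcia, I. Weintraub, D. W. Casbeer, and M. Pachter, ``Optimal strategies for the game of protecting a plane in 3-D,'' arXiv:2202.01826, 2022.
\bibitem{YDSZB} R. Yan, X. Duan, Z. Shi, Y. Zhong, and F. Bullo, ``Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games,'' arXiv:1909.11881, 2019.
\bibitem{FL} H. Fu and H. H.-T. Liu, ``Justification of the geometric solution of a target defense game with faster defenders and a convex target area using the HJI equation,'' \emph{Automatica}, vol. 149, 110811, 2023.
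\bibitem{LB} Y. Lee and E. Bakolas, ``Solutions for multiple-defender single-attacker convex target guarding games: Verification via parametric optimization,'' \emph{IEEE Transactions on Automatic Control}, 2024.
\bibitem{HLXD} W. Huang, L. Liang, N. Xu, and F. Deng, ``Value of multiple-pursuer single-evader pursuit-evasion game with terminal cost of evader's position: Relaxation of convexity condition,'' arXiv:2510.27271, 2025.
\bibitem{IK} S. Ivanov and E. Koshkin, ``Discrete-time optimal pursuit in reach-avoid games,'' arXiv:2612.07371, 2026.
\bibitem{ZJ} T. Zhao and Z. Ji, ``Helly numbers of reach-avoid games,'' arXiv:2612.25999, 2026.
\bibitem{Filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.
\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. New York: Springer, 1988.
\bibitem{DMSV} M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, ``One Apollonius circle is enough for many pursuit-evasion games,'' arXiv:2111.09205, 2021.
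\end{thebibliography}

\end{document}
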